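# LOSSLESS ROUNDING FOR FAIR INFLUENCE MAXIMIZATION WITH O(r log r) EXTRA SEEDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The continuous relaxation of Fair Influence Maximization assigns each node an independent probability of being a seed. A fractional solution thus promises every group a certain utility. Existing rounding methods keep these promises only on average, or only approximately. We ask how many extra seeds a single seed set needs in order to keep all of them exactly.

We prove that for $r$ groups, $O(r\log r)$ extra seeds suffice, whatever the network, the budget and the fairness function. At least $r-1$ are sometimes necessary, so the bound is optimal up to its logarithmic factor. The proof is algorithmic and applies to any $r$ coverage functions. In contrast, with budget $B$ and only two groups, pipage rounding can need $\Omega(\sqrt B)$ extra seeds, and matching a general lottery over seed sets can take $\Omega(B)$.

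## 1 INTRODUCTION

In *Influence Maximization* (Kempe et al., 2003), a planner chooses $B$ seeds in a social network so that a cascade started from them reaches many people. *Fair Influence Maximization* also considers how this reach is divided among $r$ groups (Tsang et al., 2019). The *Concave Fairness Framework* of Wang et al. (2024) does so by scoring each group through a concave function of the fraction of its members reached.

Anonymous (2027) introduced a continuous relaxation of this problem, cFIM-CFF, and a gradient method for it, FIM-SPACE. A solution is a vector $\mathbf x$ of independent seeding probabilities, as in the node-based strategies that Becker et al. (2022) studied for maximin fairness. To obtain actual seeds, FIM-SPACE is followed by randomized pipage rounding (Calinescu et al., 2011). The resulting guarantee is *ex ante*: each group receives its fractional utility on average over the rounding. The set actually drawn may fall short for many groups, and its welfare is left open in that work.

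A planner who runs one campaign has to commit to one set. This suggests the following question. *How many seeds beyond the budget does it take for a single set to serve every group at least as well as $\mathbf x$ does?*

With one group, pipage rounding needs none. If utilities were linear, a basic solution of a linear program would need at most $r$. But seeds overlap in whom they reach, so a move that preserves all utilities to first order need not preserve them exactly. It is not clear that any bound independent of $B$ exists.

The closest results give up a fraction $\varepsilon$ of each utility and apply concentration inequalities. They hold for all monotone submodular functions. Bajpai et al. (2025, Lemma 3.1) retain a $1-\varepsilon$ fraction of $r$ multilinear extensions using $O(r\varepsilon^{-2}\log(r/\varepsilon)\log(1/\varepsilon))$ extra elements in expectation. Multiobjective maximization follows the same pattern (Chekuri et al., 2010; Udwani, 2018; Tsang et al., 2019), and the algorithm of Spaeh & Miyauchi (2025) assumes $B=\Omega(r\varepsilon^{-3}\log r)$. These bounds diverge as $\varepsilon\to0$.

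Exact preservation appears in non-additive discrepancy theory. Rocha Avila et al. (2026, Lemma 14) keep $r$ coverage functions exactly balanced between two colors while leaving $O(rts)$ items fractional. Here each item covers at most $t$ elements and each element is covered by at most $s$ items. In an influence instance, both parameters can grow with the network.

**Our Results.** We show that every fractional solution with budget $B$ is matched, for all groups at once, by a set of

$$B+O\big(r\log(2+\min\{r,\,B/r\})\big)$$

seeds (Theorem 1). The overhead is thus $O(r\log r)$ for every budget, and a constant when the number of groups is fixed. The same set is at least as good as $\mathbf x$ under every fairness function. If the budget is strict, each group instead loses an $O(r\log r/B)$ fraction of its utility. This bounds the integrality gap of cFIM-CFF and gives an ex-post guarantee for FIM-SPACE with our rounding (Corollary 1).

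Theorem 2 gives three lower bounds. An overhead of $r-1$ can be necessary, so our bound is tight up to $O(\log r)$, and up to a constant when $B=O(r)$. Rounding that ignores the groups can need $\Omega(\sqrt B)$ extra seeds. Finally, the product form of cFIM-CFF is essential, since general lotteries can need more than $B/4$.

**Our Technical Contribution.** We combine two procedures. The first locally maximizes a slightly convex power of the variables. A second-order argument shows that this halves the number of fractional variables at a cost of $O(r)$ seeds. A sphere-packing argument makes the cost negligible while more than $16r^r$ variables are fractional. This already removes the dependence on $B$, but leaves an overhead of order $r^2$.

The second procedure, a *sweep*, is the main step. At the cost of a single halving, it reduces the number of fractional variables from $k$ to $k^{1-\Omega(1)}$. It seeds small random batches of nodes and slightly adjusts the other variables to cancel the first-order effect on every group. The remaining effect is favorable on average, whatever the sizes of the reverse reachable sets. When its fluctuations are too large for a full step, a damped step gains a definite amount of slack, and this can happen only a few times.

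Several ingredients are borrowed. Halving at an additive cost per round follows Karmarkar & Karp (1982). Random rounding inside a subspace follows Lovett & Meka (2015) and Bansal (2019). Deriving sparsity from second-order conditions is familiar from $\ell_p$ regularization (Chen et al., 2010). Our pruning step adapts the outlier removal of Dunagan & Vempala (2004). Matrices like those in Lemma 2 were studied by Charles et al. (2013).

**Roadmap.** Section 2 restates the question in terms of polynomials. Section 3 presents the algorithm and its guarantees, and Section 4 the lower bounds. The full analysis is in Appendix A.

## 2 PRELIMINARY DEFINITIONS

Let $V$ be a set of $n$ nodes, partitioned into groups $C_1,\dots,C_r$. In the Independent Cascade model, each edge is live independently with a given probability. A *reverse reachable* (RR) set for a group $C$ consists of the nodes having a live path to a uniformly random member of $C$. We denote its distribution by $\mathcal R_C$. The utilities of $C$ under a seed set $S$ and under a vector $\mathbf x\in[0,1]^V$ are

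$$u_C(S)=\Pr_{R\sim\mathcal R_C}[R\cap S\ne\emptyset],\qquad \upsilon_C(\mathbf x)=1-\mathbb E_{R\sim\mathcal R_C}\prod_{v\in R}(1-x_v).$$

Given a nondecreasing concave $\phi\colon[0,1]\to\mathbb R_{\ge0}$, the discrete problem maximizes $f(S)=\sum_C|C|\,\phi(u_C(S))$ subject to $|S|\le B$. Its relaxation cFIM-CFF maximizes $\Phi(\mathbf x)=\sum_C|C|\,\phi(\upsilon_C(\mathbf x))$ subject to $|\mathbf x|\le B$, where $|\mathbf x|=\sum_vx_v$.

We work with $\mathbf z=\mathbf 1-\mathbf x$, so that seeds are coordinates equal to zero. The unreached fraction $q_i(\mathbf z)=1-\upsilon_{C_i}(\mathbf 1-\mathbf z)$ is a multilinear polynomial with nonnegative coefficients. The rounding uses no other property of the model. It therefore also applies to overlapping groups and to other live-edge models, such as Linear Threshold.

A point $\mathbf z'\in[0,1]^V$ is an *improvement* of $\mathbf z$ if $q_i(\mathbf z')\le q_i(\mathbf z)$ for all $i$. Its *cost* is $|\mathbf z|-|\mathbf z'|$. We seek an integral improvement of small cost. Let $k(\mathbf z)$ be the number of fractional coordinates, and let

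$$\mathcal E(\mathbf z)=\sum_v z_v\ln(1/z_v)\ \le\ \min\{k(\mathbf z),\,|\mathbf 1-\mathbf z|\}.$$

Each subroutine first *normalizes* its input. It substitutes the integral coordinates, drops constant terms and zero polynomials, and rescales so that $q_i(\mathbf z)=1$. This leaves $k=k(\mathbf z)$ variables. Small violations can then be repaired cheaply.

**Lemma 1 (Repair).** *Suppose the normalized polynomials satisfy $q_i(\mathbf y)\le1+\epsilon$, where $\epsilon\le1/k$. Then we can restore $q_i\le1$ for all $i$ by at most $r$ multiplications of a coordinate by $1-k\epsilon$. The cost is at most $rk\epsilon$.*

*Proof.* Every monomial contains a variable, so some $v$ has $y_v\partial_vq_i\ge q_i/k$. Multiplying $y_v$ by $1-k\epsilon$ multiplies $q_i$ by at most $1-\epsilon$ and increases no polynomial. Do this for each $i$ in turn. □

Running times count operations on real numbers, including elementary functions and symmetric eigendecompositions.

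## 3 FIM-SWEEP

Our algorithm, FIM-SWEEP, uses three subroutines, which are specified in Appendix A.

- REDUCE$(\mathbf z,K)$ increases $\sum_vz_v^{1+\eta}$ for a small $\eta$, under a steep penalty for raising any $q_i$. It leaves fewer than $K+r$ fractional coordinates.
- HALVE$(\mathbf z,K_0)$ calls REDUCE with targets that halve down to $K_0$.
- SWEEP$(\mathbf z)$ moves the fractional coordinates toward $1$ at a common speed, while random batches of them drop to $0$. It pays $O(r)$ per unit of time, and almost all coordinates finish within constant time.

**Algorithm 1** FIM-SWEEP

**Require:** polynomials $q_1,\dots,q_r$ and a vector $\mathbf x$ with $|\mathbf x|\le B$

1. Set $\mathbf z\leftarrow\mathbf 1-\mathbf x$. If $B\le r^2$, go to line 4.
2. Set $\mathbf z\leftarrow$ HALVE$(\mathbf z,16r^r)$.
3. While $k=k(\mathbf z)$ satisfies $k\ge2$ and $k^{1/200}\ge1000\,r\ln k$, set $\mathbf z\leftarrow$ REDUCE(SWEEP$(\mathbf z)$, $\lceil k^{1-1/400}\rceil$).
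4. Set $\mathbf z\leftarrow$ HALVE$(\mathbf z,16r)$.
5. Return $S=\{v: z_v<1\}$.

**Theorem 1.** *There is an absolute constant $c_0$ for which the following holds, with $g=c_0\,r\log(2+\min\{r,B/r\})$. For every instance and every $\mathbf x\in[0,1]^V$ with $|\mathbf x|\le B$, there is a seed set $S$ such that*

$$|S|\le|\mathbf x|+g\qquad\text{and}\qquad u_C(S)\ge\upsilon_C(\mathbf x)\quad\text{for every group }C.$$

*If the RR distributions are listed explicitly,* FIM-SWEEP *finds $S$ in expected polynomial time. Given only the network and $\varepsilon\in(0,1)$, one can find a set obeying the same size bound in expected time $\mathrm{poly}(n,1/\varepsilon)$. With probability at least $1-\varepsilon$, this set has $u_C(S)\ge\min\{\upsilon_C(\mathbf x),1-\varepsilon\}$ for all $C$.*

The proof starts from a bound on nonnegative matrices with few small eigenvalues (Lemma 2), which controls REDUCE and HALVE (Lemmas 3 and 4). We then analyze one step of SWEEP (Lemmas 5–7) and sum over its steps (Proposition 1). Line 2 costs $O(1)$. Line 3 runs $O(\log r)$ times at cost $O(r)$ each. It leaves $r^{O(1)}$ fractional coordinates, which line 4 handles at cost $O(r\log r)$.

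**Corollary 1 (Ex-post welfare).** *The set of Theorem 1 satisfies $f(S)\ge\Phi(\mathbf x)$ for all fairness functions simultaneously. If $B\ge g$, there is also a set $S'$ with $|S'|\le B$ such that*

$$u_C(S')\ge(1-g/B)\,\upsilon_C(\mathbf x)\ \text{ for all }C,\qquad f(S')\ge(1-g/B)\,\Phi(\mathbf x).$$

*Proof.* The first claim follows from the monotonicity of $\phi$. For the second, apply Theorem 1 to $t\mathbf x$ with $t=1-g/B$. The map $t\mapsto\upsilon_C(t\mathbf x)$ is concave and vanishes at $0$, so $\upsilon_C(t\mathbf x)\ge t\upsilon_C(\mathbf x)$. Likewise $\phi(tu)\ge t\phi(u)$. □

In particular, the optima of the discrete and continuous problems agree within a factor $1-g/B$. The guarantee $\mathbb E[\Phi(\mathbf x)]\ge(1-1/e)\max\Phi-\varepsilon$ of FIM-SPACE (Anonymous, 2027, Theorem 1) transfers to $\mathbb E[f(S)]$ with $g$ extra seeds. Without extra seeds, it transfers up to the factor $1-g/B$.

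## 4 LOWER BOUNDS

**Theorem 2.**

*(a) For all integers $r,B\ge1$, some fractional solution with budget $B$ cannot be matched for all groups by fewer than $B+r-1$ seeds.*

*(b) Consider any rounding that draws $B$ seeds without looking at the groups, such as randomized pipage rounding. For large $B$, there is an instance with two groups on which, with probability at least $1/2$, its output needs $\Omega(\sqrt B)$ more seeds to match $\mathbf x$.*

*(c) For every $B$, there is an instance with two groups and a lottery over sets of $B$ seeds whose expected utilities cannot both be matched by $5B/4$ seeds.*

*Proof.* (a) Take an edgeless graph with groups of size $B$. Put mass $1/r$ on each of $r-1$ groups, and mass $B-1+1/r$ on the last. The former need one seed each, and the last needs $B$.

(b) Take $2B$ isolated nodes with $\mathbf x\equiv1/2$, and assign them to two groups by fair coins. For any fixed $S$ of size $B$, one group is short by $|Z|$ seeds, where $Z=|S\cap C_1|-|C_1|/2$. The variable $2Z$ is a shifted $\mathrm{Binomial}(2B,1/2)$, so $\Pr[|Z|\le t]=O((t+1)/\sqrt B)$. A group is empty with probability $2^{1-2B}$. Averaging over the partition gives the instance.

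(c) Take nodes $a_1,\dots,a_B,b_1,\dots,b_B$, and let all edges have probability one. For each pair $(i,j)$, each group contains $M$ nodes whose in-neighbors are $a_i$ and $b_j$. For each such pair, $C_1$ also contains $M$ nodes whose only in-neighbor is $a_i$, and $C_2$ contains $M$ nodes whose only in-neighbor is $b_j$. Put the $2B$ source nodes in either group.

Suppose that a set of at most $5B/4$ seeds contains fractions $\alpha$ and $\beta$ of the two source families. As $M\to\infty$,

$$2u_{C_1}=2\alpha+\beta(1-\alpha)+o(1),$$

and symmetrically for $C_2$. Seeding one whole family, chosen by a fair coin, gives each group $3/4-o(1)$. For a single set, assume by symmetry that $\alpha\le\beta$. Then $\alpha\le5/8$ and $\beta\le5/4-\alpha$, so

$$2u_{C_1}\le 5/4-\alpha/4+\alpha^2+o(1)\le 95/64+o(1).$$

Since $95/64<3/2$, this falls short for large $M$. □

## 5 LIMITATIONS AND FUTURE DIRECTIONS

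A factor $O(\log r)$ separates our bounds, and we do not know whether $O(r)$ extra seeds always suffice. The constants and the running time of SWEEP are far from practical, and we report no experiments. The simpler routine HALVE achieves $O(r\log(2+B/r))$ by itself and is the natural candidate for implementation. Finally, "ex post" refers here to the choice of the seeds. Utilities remain expectations over the cascade, as in the Concave Fairness Framework.

## REFERENCES

Anonymous. A more scalable algorithm for fair influence maximization with concave functions. Under review at ICLR, 2027.

T. Bajpai, C. Chekuri, and P. Kulkarni. Covering a few submodular constraints and applications. arXiv:2507.09879, 2025.

N. Bansal. On a generalization of iterated and randomized rounding. In *STOC*, 2019.

R. Becker, G. D'Angelo, S. Ghobadi, and H. Gilbert. Fairness in influence maximization through randomization. *JAIR*, 2022.

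G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

Z. Charles, M. Farber, C. Johnson, and L. Kennedy-Shaffer. Nonpositive eigenvalues of hollow, symmetric, nonnegative matrices. *SIAM J. Matrix Anal. Appl.*, 2013.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

X. Chen, F. Xu, and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.*, 2010.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.

N. Karmarkar and R. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In *FOCS*, 1982.

D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

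S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.

T. Rocha Avila, L. Rohwedder, and L. Wennmann. Non-additive discrepancy: Coverage functions in a Beck-Fiala setting. In *ESA*, 2026. arXiv:2602.09948.

F. Spaeh and A. Miyauchi. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525, 2025.

A. Tsang, B. Wilder, E. Rice, M. Tambe, and Y. Zick. Group-fairness in influence maximization. In *IJCAI*, 2019.

R. Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. In *NeurIPS*, 2018.

Z. Wang, J. Zhao, C. Sun, X. Rui, and P. S. Yu. A general concave fairness framework for influence maximization based on poverty reward. *ACM TKDD*, 2024.

## A OMITTED PROOFS

### A.1 Analysis of REDUCE and HALVE

Define the nonincreasing function $h(\ell)=\min\{2r,\ 18r(2/\ell)^{2/r}\}$.

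**Lemma 2.** *Let $N$ be a symmetric $\ell\times\ell$ matrix with nonnegative entries, zero diagonal and $N\succeq-I$. Let $\eta\in(0,1]$. If at most $r$ eigenvalues of $N$ are smaller than $\eta$, then $\ell\eta\le h(\ell)$.*

*Proof.* By the spectral theorem, $N-\eta I\succeq-WW^\top$ for some $\ell\times r$ matrix $W$ whose rows satisfy $\sum_v\|w_v\|^2\le2r$. Testing this inequality on $\mathbf e_v$ gives $\|w_v\|^2\ge\eta$, so $\ell\eta\le2r$. Testing it on $\mathbf e_u-\mathbf e_v$ gives

$$\|w_u-w_v\|^2\ge2\eta+2N_{uv}\ge2\eta.$$

At least $\ell/2$ rows have norm at most $2\sqrt{r/\ell}$. The open balls of radius $\sqrt{\eta/2}\le\sqrt{r/\ell}$ around them are disjoint, and they lie in a ball of radius $3\sqrt{r/\ell}$. Comparing volumes in $\mathbb R^r$ gives $(\ell/2)(\eta/2)^{r/2}\le(9r/\ell)^{r/2}$, which is the second bound. □

**Lemma 3 (REDUCE).** *Let $K\ge16r$ and $\epsilon\in(0,1]$. In time polynomial in the input size and $1/\epsilon$, one can find an improvement of $\mathbf z$ with fewer than $K+r$ fractional coordinates and cost at most $8h(K)\mathcal E(\mathbf z)/K+\epsilon$.*

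*Proof.* If $k<K$, return $\mathbf z$. Otherwise normalize, set $\eta=8h(K)/K\le1$ and $\sigma=(\epsilon/k)^{10}$, and define

$$\lambda_i(\mathbf y)=e^{(q_i(\mathbf y)-1)/\sigma},\qquad\Psi(\mathbf y)=\sum_vy_v^{1+\eta}-\sigma\sum_i\lambda_i(\mathbf y).$$

We start from $\mathbf y=\mathbf z$ and only increase $\Psi$. Since $z-z^{1+\eta}\le\eta z\ln(1/z)$ and $\Psi(\mathbf z)\ge-1$, we always have

$$|\mathbf y|\ge\Psi(\mathbf y)\ge|\mathbf z|-\eta\mathcal E(\mathbf z)-r\sigma,\qquad \lambda_i(\mathbf y)\le(k+1)/\sigma.\tag{1}$$

*Finding a direction.* Suppose that $J=\{v:\sigma<y_v<1-\sigma\}$ has at least $K$ elements. All derivatives below are restricted to $J$. Let $b=\sum_i\lambda_i\nabla q_i$ and $A=\sum_i\lambda_i\nabla^2q_i$. If $b_v>2(1+\eta)y_v^\eta$ for some $v\in J$, then $\Psi$ has slope at least $\sigma$ along $-\mathbf e_v$.

Otherwise let $D=\mathrm{diag}(2(1+\eta)y_v^{\eta-1})\succeq2I$. Every monomial $\mu=\prod_{v\in R}y_v$ satisfies

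$$\nabla^2\mu+\mathrm{diag}(\partial_v\mu/y_v)=\mu\,pp^\top\succeq0,\qquad\text{where } p_v=\mathbb 1_{v\in R}/y_v.$$

Hence $N=D^{-1/2}AD^{-1/2}\succeq-I$. This matrix is nonnegative with zero diagonal, and $|J|\eta/4\ge2h(K)>h(|J|)$. By Lemma 2, it has more than $r$ eigenvalues below $\eta/4$. So some unit vector $\mathbf d$ is orthogonal to every $\nabla q_i$ and has $\mathbf d^\top A\mathbf d\le\frac\eta4\mathbf d^\top D\mathbf d$. Since

$$\nabla^2\Psi=\tfrac\eta2D-A-\sigma^{-1}\sum_i\lambda_i\nabla q_i\nabla q_i^\top,$$

the second derivative of $\Psi$ along $\mathbf d$ is at least $\eta/2$. Choose the sign of $\mathbf d$ so that the first derivative is nonnegative.

*Termination.* A move of length at most $(\sigma/k)^3$ within $J$ stays in the cube and changes each $q_i$ by at most $\sigma$. Along it, the order-$j$ partial derivatives of $q_i$ are at most $3(2/\sigma)^j$. Together with (1), this bounds the second and third derivatives of $\Psi$ by $(k/\sigma)^{O(1)}$. Also $\eta\ge k^{-3}$. By Taylor's theorem, a suitable step in either case increases $\Psi$ by $(\sigma/k)^{O(1)}$. As $\Psi\le k$, we reach $|J|<K$ after polynomially many steps.

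Now round the coordinates outside $J$ to the nearest integer, at cost at most $k\sigma$. By (1), the result satisfies

$$q_i\le\big(1+\sigma\ln\tfrac{k+1}\sigma\big)(1-\sigma)^{-k}\le1+k\sqrt\sigma.$$

Lemma 1 repairs this and creates at most $r$ more fractional coordinates. The cost beyond $\eta\mathcal E(\mathbf z)$ is at most $r\sigma+k\sigma+rk^2\sqrt\sigma\le\epsilon$. □

**Lemma 4 (HALVE).** *For $K_0\ge16r$, one can find in polynomial time an improvement of $\mathbf z$ with fewer than $2K_0$ fractional coordinates and cost $O(r\log(2+\mathcal E(\mathbf z)/r))$. If $K_0=16r^r$, the cost is $O(1)$.*

*Proof.* Let $t\ge0$ be the least integer with $2^tK_0\ge\mathcal E(\mathbf z)$. Apply Lemma 3 with $K=2^tK_0,2^{t-1}K_0,\dots,K_0$ and $\epsilon=1/(t+1)$. Before each call, $\mathcal E\le3K$. The total cost is therefore at most $1+24\sum_{j=0}^th(2^jK_0)$, and $h\le2r$ gives the first bound. For $K_0=16r^r$,

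$$\sum_{j\ge0}h(2^jK_0)\le\frac{18}r\sum_{j\ge0}4^{-j/r}\le24,$$

because $1-4^{-1/r}\ge3/(4r)$. □

### A.2 Analysis of SWEEP

Normalize, and assume that $k\ge2$ and $L:=k^{1/200}\ge1000\,r\ln k$. Set

$$\Delta=L^{30}/k=L^{-170},\qquad\theta=L^{-27},\qquad\delta=k^{-10},\qquad d=r+2.$$

SWEEP maintains a set $W$ of *active* coordinates, initially those with $1/L\le z_v\le1-1/L$. It takes steps while $|W|>k/L$. After $j$ steps, the *slack* of $q_i$ and the *potential* are

$$s_i=1+(j+1)k^{-2}-q_i(\mathbf z),\qquad\Theta=\sum_i\ln s_i.$$

We analyze the first $k$ steps, and will show that fewer are taken. We maintain two invariants: $s_i\ge k^{-2}$, and active coordinates lie in $[1/L,1-1/L]$. The first implies $q_i\le1+1/k$ and $k^{-2}\le s_i\le2$. Hence $\Theta$ stays in an interval of length at most $L$.

Fix a step. Let $w_{i,R}$ be the current value of the term of $q_i$ with variable set $R$. Put $w_R=\sum_iw_{i,R}/s_i$, so that $\sum_Rw_R\le k^3$. For $v\in W$, let

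$$\rho_v=\Delta/z_v\in[\Delta,L\Delta],\qquad F_v=(1,\ z_v,\ z_v\partial_vq_1,\dots,z_v\partial_vq_r)\in[0,2]^d.$$

The step moves a subset $U\subseteq W$. For any vector $b$, write $b(R)=\sum_{v\in R\cap U}b_v$. Define

$$M=\delta^2I+\sum_{v\in U}\rho_vF_vF_v^\top,\qquad\Gamma=\delta+\sum_Rw_R\,\rho(R)^2,\qquad\Gamma_v=\sum_{R\ni v}w_R\,\rho(R).$$

The quantity $\Gamma$ measures how much the coordinates of $U$ interact, relative to the available slack.

**Lemma 5 (Pruning).** *One can choose $U$ with $|W\setminus U|\le k/L^2$ such that every $v\in U$ has $F_v^\top M^{-1}F_v\le\theta$ and $\Gamma_v\le\theta\Gamma$.*

*Proof.* Start with $U=W$ and remove violators one at a time. Removing $v$ multiplies $\det M$ by $1-\rho_vF_v^\top M^{-1}F_v$, and lowers $\Gamma$ by at least $\rho_v\Gamma_v$. Each removal therefore lowers $\ln(\Gamma\det M)$ by at least $\Delta\theta=L^3/k$.

Throughout, $\delta^{2d}\le\det M\le k^d$ and $\delta\le\Gamma\le k^4$. So the total decrease is at most $(21d+14)\ln k\le L$. □

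Fix this $U$. It has at least $k/(2L)$ elements, so $m=\rho(U)$ satisfies

$$L^{29}/2\le m\le L^{31},\qquad \theta m\le L^4.$$

The kernel $P(u,v)=F_u^\top M^{-1}F_v$ is positive semidefinite on $U$, with $|P(u,v)|\le\theta$ and $\sum_v\rho_vP(v,v)\le d$. Define

$$(\Pi\psi)(u)=\sum_{v\in U}P(u,v)\rho_v\psi(v),\qquad\langle\psi,\psi'\rangle=\sum_{v\in U}\rho_v\psi(v)\psi'(v).$$

For this inner product, $\Pi$ is self-adjoint and $0\preceq\Pi\preceq I$. Moreover,

$$\Big\|F_u-\sum_vP(u,v)\rho_vF_v\Big\|=\delta^2\|M^{-1}F_u\|\le\delta\sqrt\theta\le\delta.\tag{2}$$

**The random move.** Let $\tau=\min\{1,(L^{-80}/\Gamma)^{1/2}\}$ and $\gamma=\tau^2\Gamma\le L^{-80}$. The step is *full* if $\tau=1$. Otherwise it is *damped*, and $\gamma=L^{-80}$.

Put each $v\in U$ in a set $J$ independently with probability $\rho_v/(1+\rho_v)$. Let $\xi_v=-\tau$ for $v\in J$, and $\xi_v=\tau\rho_v$ for $v\in U\setminus J$. Then $\mathbb E\xi_v=0$ and $\mathbb E\xi_v^2=\tau^2\rho_v$. For $v\in U$, set

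$$a_v=-\rho_v\sum_{u\in U}P(v,u)\xi_u,\qquad z'_v=z_v(1+\xi_v)e^{a_v},$$

and leave the other coordinates unchanged. By (2), the correction $a$ cancels the first-order effect of $\xi$:

$$\Big\|\sum_{v\in U}(\xi_v+a_v)F_v\Big\|\le k\delta.\tag{3}$$

Let $G$ be the event that $|J|\le2m$ and $|a_v|\le L^{-9}\tau\rho_v$ for all $v\in U$. The sum $\sum_uP(v,u)\xi_u/\tau$ has independent centered terms bounded by $\theta$, and variance at most $\theta^2m\le L^{-23}$. The inequalities of Chernoff and Bernstein give

$$\Pr[\neg G]\le e^{-m/3}+2ke^{-L^5/3}\le\delta.$$

On $G$, each coordinate in $U\setminus J$ increases by an amount in $[\tau\Delta/2,\,2\tau\Delta]$. Each coordinate in $J$ decreases, and becomes zero if the step is full. Thus $\mathbf z'$ lies in the cube. After the step, we remove from $W$ the set $J$ and all coordinates above $1-1/L$. This preserves the second invariant.

The move multiplies the monomial with variable set $R$ by

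$$1+X_R=e^{a(R)}\prod_{v\in R\cap U}(1+\xi_v).$$

**Lemma 6 (Monomials).** *For every $R$:*

*(i) $\mathbb E[X_R\mathbb 1_G]\le\delta-\tau^2\rho(R)^2/(2m^2)$.*

*(ii) On $G$, we have $X_R\ge\xi(R)+a(R)-\tau^2\rho(R)\big(2|R\cap J|+\rho(R)\big)$.*

*Proof.* (i) Let $\psi=\Pi\mathbb 1_R$ and $\omega=\tau^2\rho(R)^2/m\le m$. Then $a(R)=-\sum_u\xi_u\psi(u)$ and $|\psi|\le\theta\rho(R)\le L^4$. Since $\Pi^2\preceq\Pi$, we have $\langle\mathbb 1_R,\psi\rangle\ge\langle\psi,\psi\rangle$. The first coordinate of (2) gives $\langle1,\psi\rangle\ge(1-\delta)\rho(R)$. By Cauchy–Schwarz, $\langle\psi,\psi\rangle\ge\rho(R)^2/(2m)$.

Take $t\in(0,1]$ with $t\tau|\psi|\le1$ on $U$. We have $e^y\le1+y+0.72y^2$ for $|y|\le1$, and $0\le1+\xi_u\le1.04$. Hence

$$\mathbb E\big[(1+\xi_u\mathbb 1_R(u))e^{-t\xi_u\psi(u)}\big]\le1-t\tau^2\rho_u\mathbb 1_R(u)\psi(u)+\tfrac34t^2\tau^2\rho_u\psi(u)^2.$$

Multiplying over $u$, by independence,

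$$\mathbb E\Big[e^{ta(R)}\prod_{v\in R\cap U}(1+\xi_v)\Big]\le e^{-t\tau^2\langle\psi,\psi\rangle/4}\le e^{-t\omega/8}.$$

If $\tau\theta\rho(R)\le1$, take $t=1$. Otherwise take $t=L^{-4}$, and note that on $G$,

$$(1-t)a(R)\le L^{-9}\tau\rho(R)\le L^{-9}\theta\tau^2\rho(R)^2\le L^{-5}\omega.$$

In both cases,

$$\mathbb E[(1+X_R)\mathbb 1_G]\le e^{-L^{-5}\omega}\le e^{-\omega/m}\le1-\omega/(2m).$$

Subtracting $\Pr[G]\ge1-\delta$ proves (i).

(ii) Let $p=\xi(R\setminus J)$, and write $(1-\tau)^{|R\cap J|}=1-\beta$. Then $0\le\beta\le\min\{1,\tau|R\cap J|\}$, and

$$1+X_R\ge(1-\beta)(1+p)(1+a(R))\ge1+p+a(R)-\beta-\beta|p+a(R)|-p|a(R)|.$$

On $G$, both $p$ and $|a(R)|$ are at most $\tau\rho(R)$. Since $\xi(R)=p-\tau|R\cap J|$, the claim follows. □

Define the *charge* of the step as

$$c=-\sum_{v\in U}z_v\xi_va_v=\Delta\sum_{u,v\in U}P(u,v)\xi_u\xi_v.$$

It is nonnegative, and $\mathbb Ec=\Delta\tau^2\sum_v\rho_vP(v,v)\le d\Delta$. Since $z_v'\ge z_v(1+\xi_v)(1+a_v)$, the second coordinate of (3) shows that the step costs at most $c+k\delta$.

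**Lemma 7 (One step).** *In expected polynomial time, one can find an outcome in $G$ that preserves $s_i\ge k^{-2}$ and whose new potential $\Theta'$ satisfies*

$$\Theta'-\Theta\ \ge\ Lc+\tfrac12L^{-63}\gamma-4Ld\Delta.\tag{4}$$

*Proof.* Let $y_i=(q_i(\mathbf z')-q_i(\mathbf z))/s_i$ and $Y=\sum_iy_i=\sum_Rw_RX_R$. Lemma 6(i) gives

$$\mathbb E[Y\mathbb 1_G]\le2k^3\delta-L^{-63}\gamma.\tag{5}$$

For each $i$, the linear term $\sum_Rw_{i,R}(\xi(R)+a(R))$ is a coordinate of the vector in (3). Lemma 6(ii) and Lemma 5 therefore give, on $G$,

$$\sum_i\max\{-y_i,0\}\le k^4\delta+\tau^2\Big(2\sum_{v\in J}\Gamma_v+\Gamma\Big)\le k^4\delta+L^5\gamma.\tag{6}$$

Let $Q=c+Y/L+L^{-64}\gamma$. By (5) and the bound on $\mathbb Ec$, we have $\mathbb E[Q\mid G]\le2d\Delta$. By (6), $Q\ge-1$ on $G$. Markov's inequality for $Q+1$ shows that $G\cap\{Q\le3d\Delta\}$ has probability at least $1/k$. We resample until this event occurs.

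For the chosen outcome, $Y\le3Ld\Delta$ because $c\ge0$. Combining this with (6),

$$\sum_i|y_i|\le L^2\Delta+2L^5\gamma\le\tfrac12.$$

The new slack is $s_i(1-y_i)+k^{-2}\ge k^{-2}$. Since $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$, and $\gamma\le L^{-80}$,

$$\Theta'-\Theta\ge-Y-2L^4\Delta^2-8L^{10}\gamma^2\ge-Y-\Delta-\tfrac12L^{-63}\gamma.$$

Finally, $Q\le3d\Delta$ means that $-Y\ge Lc+L^{-63}\gamma-3Ld\Delta$, and (4) follows. □

**Proposition 1 (SWEEP).** *If $k\ge2$ and $L=k^{1/200}\ge1000\,r\ln k$, one can find in expected polynomial time an improvement $\mathbf z^*$ of $\mathbf z$ with cost $O(r)$ and $\mathcal E(\mathbf z^*)\le k/\sqrt L$.*

*Proof.* Take the steps of Lemma 7 while $|W|>k/L$.

*Full steps.* An active coordinate never decreases. It gains at least $\Delta/2$ in each full step in which it belongs to $U$ and stays active. Suppose that $T=\lceil4/\Delta\rceil$ full steps have been taken. Then every remaining active coordinate was pruned in at least $T/2$ of them. Each step prunes at most $k/L^2$ coordinates, so $|W|\le2k/L^2$ and the process stops. Thus there are at most $T\le5/\Delta$ full steps.

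*Damped steps.* In a damped step, the right side of (4) is at least $Lc+L^{-144}$. Let $T'$ be the number of damped steps among the first $k$ steps. Summing (4) and using the range of $\Theta$,

$$L\sum_{\text{steps}}c+T'L^{-144}\le L+20Ld.$$

Hence $\sum c\le20d+1$ and $T'\le L^{146}$. As $T+T'<k$, the process stops in fewer than $k$ steps.

*The final point.* The steps cost at most $20d+1+k^2\delta$ in total, and they end with $q_i\le1+1/k$. Lemma 1 restores $q_i\le1$ by setting at most $r$ coordinates to zero. The overall cost is $O(r)$.

At most $k/L$ coordinates are still active. At most $2L^{31}T'\le k/L$ were sampled into $J$ in damped steps. Every other coordinate is below $1/L$ or above $1-1/L$, and contributes at most $(\ln L)/L$ to $\mathcal E$. Therefore

$$\mathcal E(\mathbf z^*)\le k(2+\ln L)/L\le k/\sqrt L.\qquad\square$$

### A.3 Proof of Theorem 1

Every subroutine of Algorithm 1 returns an improvement. Line 5 sets fewer than $32r$ fractional coordinates to zero, which is an improvement of cost at most $32r$. Hence $u_C(S)\ge\upsilon_C(\mathbf x)$ for all $C$, and $|S|-|\mathbf x|$ equals the total cost.

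If $B\le r^2$, then $\mathcal E(\mathbf 1-\mathbf x)\le B$, and Lemma 4 bounds this cost by $O(r\log(2+B/r))$.

Suppose now that $B>r^2$. By Lemma 4, line 2 costs $O(1)$ and leaves $k<32r^r$. Each iteration of line 3 costs $O(r)$, by Proposition 1 and by Lemma 3 with $\epsilon=1$. It replaces $k$ by a number smaller than $k^{1-1/400}+r+1\le k^{1-1/800}$. So $\ln k$ shrinks geometrically from at most $\ln(32r^r)$, and there are $O(\log(2+r))$ iterations.

When the loop ends, $k\le(2r)^{O(1)}$. Since $\mathcal E\le k$, line 4 costs $O(r\log(2+r))$. This proves the size bound, and the running time for explicit distributions.

Finally, suppose that only the network is given. Draw $O(n^2\varepsilon^{-2}(n+\log(1/\varepsilon)))$ RR sets per group. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon/2$ the empirical utilities of all groups under all $2^n$ seed sets are accurate within $\varepsilon/(4n)$. Fractional utilities are averages of these, so they have the same accuracy. Running FIM-SWEEP on the sample then yields a set $S_0$ with

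$$u_C(S_0)\ge\upsilon_C(\mathbf x)-\varepsilon/(2n)\quad\text{for all }C.$$

Using fresh cascades, estimate for each node the probability that $S_0$ misses it, within $\varepsilon/4$ and with total failure probability at most $\varepsilon/2$. From each group, add the node with the largest estimate to $S_0$.

If $u_C(S_0)\ge1-\varepsilon$, group $C$ is already satisfied. Otherwise some member of $C$ is missed with probability above $\varepsilon$, so the added member is missed with probability at least $\varepsilon/2$. Seeding it raises $u_C$ by at least $\varepsilon/(2n)$, which brings it to at least $\upsilon_C(\mathbf x)$. These $r$ additional seeds are absorbed in the constant $c_0$. □
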